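# Optimal Rates for Ordinal Classification with Monotonicity Constraints under Arbitrary Input Distributions

Claude

*Autonomous unpublished manuscript*

**Abstract**—We study how fast the Bayes risk can be approached in ordinal classification when the class label is known only to increase stochastically with the attributes. Kotłowski and Słowiński proved strong consistency of nonparametric methods for input distributions with a density. We replace this asymptotic guarantee with a finite-sample bound for every input distribution, partial order, and monotone loss. The bound is an explicit functional of the input distribution, called the effective width. It has no logarithmic overhead, and its constant does not depend on the number of attributes. It is attained by a monotone classifier that uses only the dominance relation. We also prove lower bounds against methods that know the input distribution. They show that, for every input distribution on $\mathbb R^m$, this one classifier attains each polynomially decaying worst-case rate that any method can attain. For the uniform distribution on the square, the minimax excess risk has order exactly $n^{-1/2}$, which isotonic classification does not reach.

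**Index Terms**—Ordinal classification, monotonicity constraints, nonparametric methods, minimax rates, partial orders, isotonic classification

## 1 Introduction

In many decision problems, the direction in which an attribute influences the outcome is known before any data are collected. A higher income should not lower a credit rating, and a worse test result should not make a diagnosis milder. If nothing else is assumed, one object carries information about another through the dominance relation alone. The difficulty of learning should therefore be determined by the way the input distribution spreads its mass over the partial order. This paper makes that dependence explicit.

Kotłowski and Słowiński [1] modeled such knowledge by stochastic dominance and identified the losses for which the Bayes classifier is monotone. Their main statistical result [1, Theorems 12 and 13] is the strong consistency of linear isotonic classification and of the plug-in method, provided that the input has a density on $\mathbb R^m$. Related consistency results appear in [2], [3], [4], [5].

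Rates are known for particular inputs. For a bounded density on the cube, empirical risk minimization has excess risk $O(n^{-1/m})$ if $m\ge3$ and $O(n^{-1/2}\log n)$ if $m=2$ [6], [7], [8]. Isotonic regression on lattices and nearly uniform designs is analyzed in [9], [10], and the selection of a level set with error control in [11]. On a general partial order, the VC dimension of monotone binary classifiers is the size of the largest antichain (see, e.g., [12]), a parameter that also governs active learning [13]. It ignores the probabilities of the objects, however, and is infinite already for $\mathbb R^2$. To our knowledge, no earlier result identifies the optimal excess risk for a general input distribution.

Our contribution has two parts. First, we define the *effective width* $W_n(\mu)$ of an input distribution $\mu$ and construct a monotone classifier with expected excess risk $O(W_n(\mu))$. The classifier does not know $\mu$, and the constant depends only on the loss. A variant is also strongly consistent for every density, so it retains the guarantee of [1]. Second, we prove matching lower bounds. They hold at each sample size under a decay condition on $W_n(\mu)$, and at the level of polynomially decaying rates for every $\mu$ on $\mathbb R^m$.

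We borrow several techniques. The passage from a finite prediction game to a classifier is the leave-one-out argument of [14]. Revealing random coordinates while tracking a posterior potential comes from pinning and correlation rounding [15], [16]. Antichains are counted by the method of Kleitman and Winston [17]. Sorting labels to repair monotonicity is used in [18], and offset symmetrization in [19]. The new ingredients are the effective width, a potential that handles all noise levels at once (Lemma 5), and the two comparisons in Lemmas 2 and 4.

## 2 Problem Statement

Let $\mathcal X$ be a measurable space with a reflexive, transitive, and jointly measurable *dominance relation* $\succeq$. The main example is $\mathbb R^m$ with the coordinatewise order. We write $x\sim x'$ if $x\succeq x'$ or $x'\succeq x$, and put

$$
{\downarrow}x=\{x':x'\preceq x\},\qquad {\uparrow}x=\{x':x'\succeq x\},\qquad \Gamma(x)={\downarrow}x\cup{\uparrow}x .
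$$

A function $f$ is *monotone* if $x\succeq x'$ implies $f(x)\ge f(x')$. An *upper set* has a monotone indicator, and a *lower set* is the complement of an upper set. A *band* is the intersection of an upper and a lower set. All sets and functions are taken to be measurable.

The labels are $\mathcal Y=\{1,\dots,K\}$, $K\ge2$. We assume that $L$ is a *monotone loss* in the sense of [1]. This means that $L(y,y)=0$, that $L(y,k)$ is positive for $k\ne y$ and does not decrease as $k$ moves away from $y$, and that

$$
L(y,k)-L(y,k+1)\ \text{ is nondecreasing in } y. \tag{1}
$$

Let $\bar L=\max L(y,k)$. A distribution $P(x,y)$ is *monotonically constrained* if $P(y\ge k|x)$ is monotone for every $k$. The set of such distributions with input marginal $\mu$ is denoted by $\mathcal P(\mu)$. The conditional risk and regret of label $k$ are

$$
\ell_x(k)=\sum_yL(y,k)P(y|x),\qquad \rho_x(k)=\ell_x(k)-\min_l\ell_x(l).
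$$

By (1), $\ell_x(k)-\ell_x(l)$ is monotone in $x$ whenever $k<l$. The excess of the risk of $h$ over the Bayes risk is $\mathcal E(h)=\int\rho_x(h(x))\,d\mu(x)$. The *minimax excess risk* is

$$
M_n(\mu)=\inf_{\hat h_n}\ \sup_{P\in\mathcal P(\mu)}\mathbb E\,\mathcal E(\hat h_n).
$$

The infimum is over all randomized learning rules based on $n$ i.i.d. examples. These rules may depend on $\mu$ and need not return monotone classifiers.

For real $t>0$, we define the *effective width*

$$
W_t(\mu)=\sup_{S\subseteq\mathcal X}\ \int_S\frac{d\mu(x)}{\sqrt{1+t\,\mu(S\cap\Gamma(x))}} . \tag{2}
$$

Here $n\mu(S\cap\Gamma(x))$ is the expected number of training objects in $S$ that are comparable with $x$. We omit $\mu$ when it is fixed. Directly from (2),

$$
W_{st}\le W_t\le\sqrt s\,W_{st}\quad(s\ge1),\qquad W_t\ge(1+t)^{-1/2}. \tag{3}
$$

The letters $c,C$ denote positive absolute constants, which may change between occurrences. A subscript $L$ allows dependence on the loss matrix, including $K$. The main result is the following.

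**Theorem 1.** *Let $L$ be a monotone loss.*

1. *There is a randomized learning rule that accesses the objects only through $\succeq$, returns a monotone classifier $\hat h_n$, and satisfies, for all $n$, $\mu$, and $P\in\mathcal P(\mu)$,*
$$
\mathbb E\,\mathcal E(\hat h_n)\le C_LW_n(\mu).
$$

2. *There is an absolute constant $c_0>0$ such that, if $s\ge1$ and $W_{sn}(\mu)\le c_0W_n(\mu)$, then*
$$
M_n(\mu)\ge c_LW_n(\mu)/s .
$$

3. *For every $m$, every distribution $\mu$ on $\mathbb R^m$, every $n$, and every $\gamma>0$,*
$$
W_n(\mu)\le C_{L,\gamma}\sup_{N\ge n}(N/n)^\gamma M_N(\mu).
$$

Parts 1 and 3 immediately give a characterization of the attainable rates.

**Corollary 1.** *Let $\mu$ be any distribution on $\mathbb R^m$. Let $r_n>0$ be such that $n^\gamma r_n$ is eventually nonincreasing for some $\gamma>0$, for instance $r_n=n^{-a}\log^bn$ with $a>0$. Then $M_n(\mu)=O(r_n)$ if and only if $W_n(\mu)=O(r_n)$. In that case, the rule of part 1 attains the rate $r_n$.*

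Part 1 is proved in Section 4, and parts 2 and 3 in Section 5.

## 3 The Effective Width

In this section, we give a variational form of (2) and compare it with its counterpart on a finite sample.

### 3.1 Variational Form

For a function $u\ge0$, let

$$
Q(u)=\iint_{x\sim x'}u(x)^2u(x')\,d\mu(x)\,d\mu(x'),
$$

and define

$$
\Psi_t=\sup\Big\{\int u\,d\mu:\ 0\le u\le1,\ \ tQ(u)\le\int u\,d\mu\Big\}. \tag{4}
$$

**Lemma 1.** *We have $W_t\le\Psi_t$. Moreover, for $\lambda>0$,*

$$
0\le u\le\lambda,\quad tQ(u)\le\lambda^2\int u\,d\mu\quad\Longrightarrow\quad\int u\,d\mu\le\lambda\Psi_t. \tag{5}
$$

*Proof.* Let $u$ be the integrand of (2) on $S$, and zero elsewhere. The inequality $a^2b\le\frac23a^3+\frac13b^3$ and the symmetry of $\sim$ give

$$
tQ(u)\le t\int_Su(x)^3\mu(S\cap\Gamma(x))\,d\mu(x)\le\int u\,d\mu .
$$

This proves the first claim. For the second, note that $u/\lambda$ is feasible in (4). □

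The next lemma replaces a nearly optimal $u$ by a regular function on a band. Its proof is in the Appendix.

**Lemma 2.** *For each $t>0$, there are a band $T$ and bounded functions $p,q\ge1$ on $\mathcal X$, with $p$ and $-q$ monotone, such that $w=1/(p+q)$ has the following properties:*

1. *$c\le p/q\le C$ on $T$, and $w(x)\le2w(x')$ for comparable $x,x'\in T$.*
2. *$t\,w(x)^2\mu(T\cap\Gamma(x))\le C$ for $x\in T$.*
3. *$\int_Tw\,d\mu\ge c\Psi_t$.*

For $S=T$, the integrand of (2) is at least $cw$. Hence

$$
W_t\le\Psi_t\le CW_t, \tag{6}
$$

and restricting (2) to bands changes it by at most an absolute factor.

### 3.2 Finite Sets of Objects

For objects $x_1,\dots,x_N$ and $i\in S\subseteq\{1,\dots,N\}$, let $d_S(i)=|\{j\in S:x_j\sim x_i\}|$. This count includes $i$. Define

$$
\Phi=\Phi(x_1,\dots,x_N)=\max_S\sum_{i\in S}d_S(i)^{-1/2}. \tag{7}
$$

An *antichain* is a set of indices whose objects are pairwise incomparable.

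**Lemma 3.** *There are at most $e^{9\Phi}$ antichains, and at most $e^{9(K-1)\Phi}$ monotone vectors in $\mathcal Y^N$.*

*Proof.* Let $\varphi(z)=\int_0^z3\min(1,v^{-3/2})\,dv$. This function is concave and bounded by 9. We show by induction on $|R|$ that the number $a(R)$ of antichains contained in $R$ is at most $\exp(\Phi\varphi(z))$, where $z=|R|/\Phi$. The empty set satisfies this bound.

Choose $i\in R$ with the largest $d=d_R(i)$. By (7), $|R|/\sqrt d\le\Phi$, so $d\ge\max(1,z^2)$. An antichain either omits $i$, or contains $i$ and omits the other $d-1$ indices comparable with it. By induction and concavity,

$$
a(R)\le e^{\Phi\varphi(z)}\big(e^{-\varphi'(z)}+e^{-d\varphi'(z)}\big).
$$

For $z\le1$, the last factor is at most $2e^{-3}$. For $z>1$, it is at most 1 because

$$
e^{-3\sqrt z}\le e^{-3}z^{-3/2}\le(1-e^{-3})z^{-3/2}\le1-e^{-3z^{-3/2}} .
$$

Finally, a monotone vector is determined by $K-1$ upper sets, each of which is generated by an antichain. □

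The set $S$ in (7) is chosen after the objects have been seen. The next lemma, also proved in the Appendix, shows that this freedom costs only a constant factor.

**Lemma 4.** *If $x_1,\dots,x_N$ are i.i.d. from $\mu$ and $N\ge2$, then $\mathbb E\Phi\le CNW_N(\mu)$.*

We will twice use the following fact about real sequences, where $b^\pm=\max(\pm b,0)$ and $\kappa>0$:

$$
b_{t+1}\le b_t-\kappa(b_t^+)^3\ \ (0\le t<\bar t\,)\quad\Longrightarrow\quad b_{\bar t}\le(2\kappa\bar t\,)^{-1/2}. \tag{8}
$$

Indeed, if $b_{\bar t}>0$, then all earlier terms are positive, and $b_{t+1}^{-2}\ge b_t^{-2}(1-\kappa b_t^2)^{-2}\ge b_t^{-2}+2\kappa$.

## 4 The Minimax Method

Fix objects $x_1,\dots,x_N$, $N\ge2$. Call a vector $\pi=(\pi_1,\dots,\pi_N)$ of distributions on $\mathcal Y$ *admissible* if $\pi_i$ stochastically dominates $\pi_j$ whenever $x_i\succeq x_j$.

Consider the following game. An adversary chooses an admissible $\pi$. Labels $y_i$ are drawn independently from $\pi_i$, and an index $I$ is drawn uniformly. The learner sees $I$ and all labels except $y_I$, predicts a label, and pays its regret under $\pi_I$. We first bound the regret when $\pi$ is drawn from a known prior.

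### 4.1 Choice Between Two Labels

Let $\pi$ have a finitely supported prior on admissible vectors, and let $\xi:\mathcal Y\to[-1,1]$ be nondecreasing. Then $\theta_i=\sum_y\xi(y)\pi_i(y)$ defines a random monotone vector. Later, the sign of $\theta_i$ will indicate which of two labels is better at $x_i$.

Reveal the labels in an independent, uniformly random order. After $t$ steps, let $R_t$ be the set of unrevealed indices and $\mathbb E_t$ the conditional expectation. Put

$$
v_{i,t}=\Big(\mathbb E_t[(\theta_i^+)^2]\ \mathbb E_t[(\theta_i^-)^2]\Big)^{1/4}.
$$

By the Cauchy–Schwarz inequality,

$$
\min(\mathbb E_t\theta_i^+,\mathbb E_t\theta_i^-)\le v_{i,t}. \tag{9}
$$

**Lemma 5.** *Let $G_t=\sum_{i\in R_t}v_{i,t}$ and $\bar t=\lfloor N/2\rfloor$. Then $\mathbb EG_{\bar t}\le C\Phi$.*

*Proof.* Fix the history up to step $t$. Write $A_i=\mathbb E_t[(\theta_i^+)^2]$, $B_i=\mathbb E_t[(\theta_i^-)^2]$, $\bar\theta_i=\mathbb E_t\theta_i$, and $v_i=v_{i,t}$. If $v_i=0$, it remains zero almost surely. For $i,j\in R_t$ with $v_i>0$, define

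$$
a_{ij}=\frac{\mathbb E_t[(\theta_i^+)^2\theta_j]}{A_i}-\bar\theta_j,\qquad
b_{ij}=\frac{\mathbb E_t[(\theta_i^-)^2\theta_j]}{B_i}-\bar\theta_j .
$$

*Effect of one label.* Suppose that $y_j$ is revealed next. Then $A_i$ and $B_i$ are multiplied by nonnegative random variables $Z$ and $Z'$ of mean one. Given $\pi$ and the history, $\xi(y_j)$ has mean $\theta_j$. Thus $a_{ij}=\mathbb E_t[(Z-1)\xi(y_j)]$, and

$$
a_{ij}^2\le(\mathbb E_t|Z-1|)^2\le\mathbb E_t(\sqrt Z-1)^2\;\mathbb E_t(\sqrt Z+1)^2\le8(1-\mathbb E_t\sqrt Z).
$$

The same holds for $b_{ij}$ and $Z'$. Since $(ZZ')^{1/4}\le(\sqrt Z+\sqrt{Z'})/2$, the expected new value of $v_i$ is at most $v_i(1-(a_{ij}^2+b_{ij}^2)/16)$. Removing the revealed index can only decrease the sum, so averaging over $j$ gives

$$
\mathbb E_tG_{t+1}\le G_t-\frac{\Sigma}{16N},\qquad
\Sigma=\sum_{i,j\in R_t,\ v_i>0}v_i(a_{ij}^2+b_{ij}^2). \tag{10}
$$

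*Comparable objects.* For integer $s$, let

$$
S_s=\{i\in R_t:\ v_i>0,\ (5/4)^s\le A_i/B_i<(5/4)^{s+1}\}.
$$

Take $i,j\in S_s$ with $x_i\preceq x_j$, allowing $i=j$. Since $\theta_i\le\theta_j$, both $A_j/A_i$ and $B_i/B_j$ are at least 1. Their product is at most $5/4$, so both lie in $[1,5/4]$. Using $(a-b)^2\le a^2-b^2$ for $a\ge b\ge0$, we obtain

$$
\begin{aligned}
\bar\theta_j-\bar\theta_i&=\mathbb E_t(\theta_j^+-\theta_i^+)+\mathbb E_t(\theta_i^--\theta_j^-)\\
&\le\sqrt{A_j-A_i}+\sqrt{B_i-B_j}\le\tfrac12\big(\sqrt{A_i}+\sqrt{B_j}\big).
\end{aligned}
$$

On the other hand, $\theta_i\le\theta_j$ and Jensen's inequality give

$$
a_{ij}\ge\frac{\mathbb E_t[(\theta_i^+)^3]}{A_i}-\bar\theta_j\ge\sqrt{A_i}-\bar\theta_j,\qquad
-b_{ji}\ge\frac{\mathbb E_t[(\theta_j^-)^3]}{B_j}+\bar\theta_i\ge\sqrt{B_j}+\bar\theta_i .
$$

Therefore $a_{ij}-b_{ji}\ge\frac12(\sqrt{A_i}+\sqrt{B_j})$, which implies $a_{ij}^2+b_{ji}^2\ge(A_i+B_j)/8$.

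Let $\omega_s=(5/4)^{|s|/2}$. We have $A_i+B_j\ge\frac45(A_i+B_i)\ge c\,\omega_sv_i^2$, and $v_i,v_j$ differ by a factor of at most $(5/4)^{1/4}$. Hence

$$
v_ia_{ij}^2+v_jb_{ji}^2\ge c\,\omega_s(v_i^3+v_j^3).
$$

*Summation.* Adding these inequalities yields $\Sigma\ge c\sum_s\omega_s\sum_{i\in S_s}v_i^3d_{S_s}(i)$. By Hölder's inequality, (7), and $\sum_s\omega_s^{-1/2}<\infty$,

$$
G_t^3\le\Big(\sum_s\omega_s\sum_{i\in S_s}v_i^3d_{S_s}(i)\Big)\Big(\sum_s\omega_s^{-1/2}\sum_{i\in S_s}d_{S_s}(i)^{-1/2}\Big)^2\le C\,\Sigma\,\Phi^2 .
$$

Now (10) and Jensen's inequality give $\mathbb EG_{t+1}\le\mathbb EG_t-c(\mathbb EG_t)^3/(N\Phi^2)$. The claim follows from (8), since $\bar t\ge N/3$. □

### 4.2 Multiclass Problem

**Theorem 2.** *The learner has a randomized strategy, depending only on $L$ and on the dominance relation among $x_1,\dots,x_N$, whose expected regret is at most $CK^2\bar L\,\Phi/N$ for every admissible $\pi$.*

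*Proof.* The learner has finitely many pure strategies, and their payoffs are continuous on the compact set of admissible vectors. By the minimax theorem, it suffices to attain the bound against each finitely supported prior.

Given $I$, let the learner use only a uniformly random set of $\bar t$ of the other labels. Equivalently, $\bar t$ labels are revealed as in Section 4.1, and $I$ is uniform on $R_{\bar t}$. The learner predicts a label $\hat k$ of smallest posterior expected loss.

For $k<l$, the function $\xi^{kl}(y)=(L(y,k)-L(y,l))/\bar L$ is nondecreasing by (1). Let $v_i^{kl}$ be the corresponding value of $v_{i,\bar t}$, and let $\ell_i$ be the conditional risk under $\pi_i$. When $I=i$, the regret is at most $\sum_l(\ell_i(\hat k)-\ell_i(l))^+$. Each difference has a nonpositive posterior mean, so the posterior mean of its positive part is at most that of its negative part.

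By (9), the posterior expected regret is therefore at most $\bar L\sum_{k<l}v_i^{kl}$. We average over the at least $N/2$ indices of $R_{\bar t}$ and apply Lemma 5 to each pair $k<l$. □

### 4.3 Extension Beyond the Training Set

We now turn this strategy into a classifier, and then make the classifier monotone.

*Proof of Theorem 1, part 1.* For a single example, a constant classifier suffices. By (3), it is then enough to obtain the bound $C_LW_n$ from $2n$ examples.

Let $N=n+1$. Draw $I$ uniformly. For each dominance relation on $N$ indices, draw a pure strategy according to Theorem 2. To classify $x$, insert it at position $I$ among the first $n$ training objects and apply the strategy for the resulting relation. This defines a measurable classifier $h$.

If $x$ is drawn from $\mu$, then the $N$ objects are i.i.d. and independent of $I$. Conditionally on them, we are playing the game with $\pi_i=P(\cdot|x_i)$. Theorem 2 and Lemma 4 give

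$$
\mathbb E\,\mathcal E(h)\le C_LW_n. \tag{11}
$$

Let $x_1',\dots,x_n'$ be the remaining training objects, and assign them the labels $k_i=h(x_i')$. While some $x_j'$ strictly dominates $x_i'$ and $k_j<k_i$, exchange the two labels. The process stops, because each exchange increases $\sum_ik_i|\{l:x_l'\preceq x_i'\}|$. No exchange increases $\sum_i\rho_{x_i'}(k_i)$, since $\ell_x(k)-\ell_x(l)$ is monotone for $k<l$.

Next, give every group of mutually dominating objects the label of one uniformly chosen member. The conditional risks agree within such a group, so the expected total regret is unchanged. The labels now form a monotone vector. Extend it by

$$
\hat h(x)=\max\big(\{1\}\cup\{k_i:x_i'\preceq x\}\big).
$$

This classifier is monotone, and $\mathbb E\sum_i\rho_{x_i'}(\hat h(x_i'))\le n\,\mathbb E\,\mathcal E(h)$.

To bound its risk, take a further independent sample $x_1'',\dots,x_n''$. For a monotone labeling $g$ of the $2n$ objects $x_i',x_i''$, let $a_i(g),b_i(g)\in[0,1]$ be its regrets at $x_i''$ and $x_i'$, divided by $\bar L$. Then

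$$
n\,\mathbb E\,\mathcal E(\hat h)\le3n\,\mathbb E\,\mathcal E(h)+\bar L\,\mathbb E\max_g\sum_i(a_i-3b_i).
$$

By randomly exchanging $x_i'$ with $x_i''$, we may replace $a_i-3b_i$ with $2\epsilon_i(a_i-b_i)-(a_i+b_i)$, where the $\epsilon_i$ are independent fair signs. For $a,b\in[0,1]$,

$$
\mathbb Ee^{\epsilon_i(a-b)-(a+b)/2}\le e^{(a-b)^2/2-(a+b)/2}\le1 .
$$

Conditionally on the objects, the expected maximum is thus at most twice the logarithm of the number of monotone labelings. By Lemmas 3 and 4, its unconditional expectation is at most $CKnW_{2n}$. Together with (11), this proves the bound. □

## 5 Lower Bounds

In this section, $\mu$ is known to the learner. We construct a prior whose decision boundary is generated by a Poisson process.

*Proof of Theorem 1, part 2.* Take $T,p,q,w$ from Lemma 2 with $t=n$. Write $T=U\cap V$, with $U$ an upper set and $V$ a lower set. Let $\Pi$ be a Poisson process on $T$ with the finite intensity measure $nw^2d\mu$. For $x\in T$, put

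$$
\beta(x)=n\int_{T\cap{\downarrow}x}w^2\,d\mu .
$$

By Lemma 2, $\beta(x)\le C$. Let $E=\{x\in T:\beta(x)<1/(3s)\}$. Ordering each comparable pair and using $w(x)\le2w(x')$, we get

$$
nQ(w1_E)\le3\int_Ew\beta\,d\mu\le\frac1s\int_Ew\,d\mu .
$$

Hence $\int_Ew\,d\mu\le\Psi_{sn}\le Cc_0W_n$, by (4) and (6). If $c_0$ is small enough, then

$$
\int_{T\setminus E}w\,d\mu\ge cW_n. \tag{12}
$$

Define

$$
\theta_\Pi(x)=\begin{cases}
-1&\text{if }x\notin U,\\
-1/p(x)&\text{if }x\in T\text{ and }\Pi\cap{\downarrow}x=\emptyset,\\
1/q(x)&\text{if }x\in T\text{ and }\Pi\cap{\downarrow}x\ne\emptyset,\\
1&\text{if }x\in U\setminus V.
\end{cases}
$$

As $x$ increases, it can only move to a later case, and each of the four expressions is monotone. So $\theta_\Pi$ is monotone.

Let $\tau=L(1,2)/(L(1,2)+L(2,1))$ and $\kappa=\min(\tau,1-\tau)/2$. We use only labels 1 and 2, with $P(y=2|x)=\tau+\kappa\theta_\Pi(x)$. This distribution belongs to $\mathcal P(\mu)$, and no label above 2 has a smaller conditional risk than label 2. Call it an *error* to predict 1 when $\theta_\Pi(x)>0$, or to predict at least 2 when $\theta_\Pi(x)<0$. An error at $x\in T$ has regret at least $c_Lw(x)$.

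Fix $x\in T\setminus E$ and condition on $\Pi_0=\Pi\setminus{\downarrow}x$. With probability $e^{-\beta(x)}\ge c$, we have $\Pi=\Pi_0$. With probability $\beta(x)e^{-\beta(x)}\ge c/s$, we have $\Pi=\Pi_0\cup\{z\}$ for one random point $z\in T\cap{\downarrow}x$.

For fixed $z$, the two corresponding functions $\theta$ have opposite signs at $x$. They differ only on $T\cap{\uparrow}z$, and there by at most $1/p+1/q\le Cw(z)$. The probabilities of both labels lie in $[\kappa,1-\kappa]$. The Kullback–Leibler divergence between the two laws of the training set is therefore at most

$$
Cn\,w(z)^2\mu(T\cap\Gamma(z))\le C.
$$

The two error probabilities of any test sum to at least $\frac12e^{-\mathrm{KL}}$ (the Bretagnolle–Huber inequality [20, Lemma 2.6]). Averaging over $z$ and $\Pi_0$, we find that every rule has expected regret at least $c_Lw(x)/s$ at $x$. Integration over $T\setminus E$ and (12) complete the proof. □

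To dispense with the decay condition on $\mathbb R^m$, we approximate the dominance relation by finite ones.

*Proof of Theorem 1, part 3.* The supremum increases with $\gamma$, so we may assume $\gamma<1/2$.

Suppose first that the relation has only $J$ groups of mutually dominating objects. Bounding $\mu(S\cap\Gamma(x))$ from below by the mass of $S$ in the group of $x$ gives $W_N\le\sqrt{J/N}$. Hence $N^\gamma W_N$ attains its maximum over integers $N\ge n$ at some $N_*$. Choose an integer $s$ with $s^{-\gamma}\le c_0$. Then $W_{sN_*}\le c_0W_{N_*}$, and part 2 gives

$$
W_n\le(N_*/n)^\gamma W_{N_*}\le C_{L,\gamma}(N_*/n)^\gamma M_{N_*}.
$$

The constant does not depend on $J$.

On $\mathbb R^m$, round each coordinate down to a multiple of $2^{-j}$ and clip it to $[-j,j]$. Let $x\succeq_jx'$ mean that the rounded $x$ dominates the rounded $x'$. This relation has finitely many groups. Every function monotone for $\succeq_j$ is monotone for $\succeq$, so the minimax risks satisfy $M_N^{(j)}\le M_N$.

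For each pair of points, comparability under $\succeq_j$ agrees with comparability under $\succeq$ for all large $j$. Dominated convergence, applied to each fixed $S$ in (2), gives $\liminf_jW_n^{(j)}\ge W_n$. We apply the finite case to $\succeq_j$ and let $j\to\infty$. □

For general relations, the condition in part 2 cannot simply be deleted. Take the uniform distribution on the circle $\mathbb R/\mathbb Z$ and an irrational $\alpha$, and let ${\uparrow}x=\{x+k\alpha:k=0,1,\dots\}$. Then $W_n=1$ for all $n$. However, bounded monotone functions are almost everywhere invariant under the rotation, hence almost everywhere constant, so $M_n=O(n^{-1/2})$.

## 6 Asymptotic Consistency and Rates

### 6.1 Almost Sure Convergence

A standard validation step turns the bound in expectation into an almost sure one.

**Theorem 3.** *The rule in part 1 of Theorem 1 can be chosen so that, in addition, $\mathcal E(\hat h_n)\le C_LW_{n/\log n}(\mu)$ for all sufficiently large $n$, with probability one.*

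*Proof.* For large $n$, take four disjoint parts of the sample, each of size $\lfloor n/4\rfloor$. Train $g_0$ on the first. Divide the second into $J=\lceil2\log_2n\rceil$ nearly equal blocks, and train $g_1,\dots,g_J$ independently on them. Select the best of $g_1,\dots,g_J$ by empirical risk on the third part. Compare it with $g_0$ on the fourth part, and return the winner.

The last comparison adds at most $C_Ln^{-1/2}$ to the expected excess risk of $g_0$, so part 1 remains valid by (3). By Markov's inequality and (3), with probability at least $1-2^{-J}$, some $g_j$ with $j\ge1$ has excess risk at most $C_LW_{n/\log n}$. By Hoeffding's inequality, the two selections lose at most $C_L\sqrt{\log n/n}$, except with probability $O(n^{-2})$. The claim follows from (3) and the Borel–Cantelli lemma. □

The next theorem shows that this covers every distribution treated in [1, Theorems 12 and 13]. For $m=1$, we have $W_n=(1+n)^{-1/2}$ for every $\mu$, so only $m\ge2$ needs attention.

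**Theorem 4.** *Let $m\ge2$. If $\mu$ has a density on $\mathbb R^m$, then $W_n(\mu)\to0$. If the density is supported on $[0,1]^m$ and bounded by $B$, then*

$$
W_n(\mu)\le CmB^{1-1/m}n^{-1/m}.
$$

*For the uniform distribution, $M_n$ has order $n^{-1/m}$, with constants depending only on $L$ and $m$.*

*Proof.* Let $\mu_0$ be uniform on the cube, and let $S$ be a band within the cube. Cover the cube by the lines $z+v(1,\dots,1)$, with $z$ on one of its $m$ lower faces. Such a line meets $S$ in an interval of values of $v$, say of length $a$. For $x$ in this interval, the open box between $x$ and the farther endpoint lies in $S\cap\Gamma(x)$ and has volume at least $(a/2)^m$. The line therefore contributes at most

$$
\frac{a}{\sqrt{1+t(a/2)^m}}\le2t^{-1/m}
$$

to the integral in (2). Integrating over the faces and using Lemma 2, we get $\Psi_t(\mu_0)\le Cmt^{-1/m}$.

Now let $\mu$ have density $f$, and put $E=[0,1]^m\cap\{f\le B\}$. Let $u$ be feasible for $\Psi_n(\mu)$, with $\int u\,d\mu>2\mu(E^c)$. Then $\int u\,d\mu\le2\int_Eu\,d\mu$. The function $\tilde u=uf1_E/B$ takes values in $[0,1]$, and

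$$
Q_{\mu_0}(\tilde u)\le\frac{Q_\mu(u)}{B^2}\le\frac2{nB}\int\tilde u\,d\mu_0 .
$$

Consequently,

$$
\Psi_n(\mu)\le2\mu(E^c)+2B\,\Psi_{nB/2}(\mu_0).
$$

This proves the bound for bounded densities. For an arbitrary density, an increasing affine change of each coordinate and a large $B$ make $\mu(E^c)$ as small as desired. Thus $W_n(\mu)\to0$.

Finally, divide the cube into cells of side $1/k$, where $k=\lceil n^{1/m}\rceil$. At least $k^{m-1}/m$ cells have the same sum of indices, and interior points of different such cells are incomparable. Taking the union of their interiors as $S$ gives $W_n(\mu_0)\ge1/(\sqrt2\,mk)$. Hence part 2 of Theorem 1 applies with $s$ depending only on $m$. □

### 6.2 Discrete Inputs

Suppose that $\mu$ is supported on atoms of mass at least $1/n$. Then (2) gives $W_{sn}\le\sqrt{2/s}\,W_n$, so Theorem 1 yields

$$
c_LW_n(\mu)\le M_n(\mu)\le C_LW_n(\mu).
$$

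In particular, for the uniform distribution on *any* partially ordered set of $n$ objects, the minimax excess risk is $\Phi/n$ up to factors depending only on the loss.

The size of the largest antichain in the sample does not determine the rate. Put masses $\mu_i$ proportional to $i^{-2}$ on pairwise incomparable points of the plane. The largest antichain in the sample then has expected size of order $\sqrt n$, as it does for the uniform square. However, $W_n=\sum_i\mu_i/\sqrt{1+n\mu_i}$, so the minimax rate is $n^{-1/2}\log n$, compared with $n^{-1/2}$ for the square.

### 6.3 Comparison with Isotonic Classification

Isotonic classification minimizes the empirical risk over all monotone functions. We show that it does not satisfy part 1 of Theorem 1, so a change of method is necessary.

We use the up-right matching theorem [21], [22] in the following form. For i.i.d. uniform points $x_i$ in the square and independent fair signs $\epsilon_i$, let

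$$
\Delta_n=\mathbb E\max_{A\text{ lower}}\sum_{i:\,x_i\in A}\epsilon_i .
$$

Then $c\sqrt n\log^{3/4}n\le\Delta_n\le C\sqrt n\log^{3/4}n$ for $n\ge2$.

**Theorem 5.** *Let $K=2$, let $L$ be the 0-1 loss, and let $\mu$ be uniform on $[0,1]^2$. For every sufficiently large $n$, there is $P\in\mathcal P(\mu)$ under which every monotone minimizer of the empirical risk has expected excess risk at least $cn^{-1/2}\log^{3/4}n$.*

*Proof.* Set $P(y=2|x)=\frac12+b$, with $b=\Delta_n/(8n)$. Let $\xi_i=1$ if $y_i=1$, and $\xi_i=-1$ otherwise. The lower set $\hat A$ on which the classifier predicts 1 maximizes $\sum_{x_i\in A}\xi_i$. Denote the maximum by $X$. Couple each $\xi_i$ with a fair sign $\epsilon_i\ge\xi_i$. Then $\mathbb EX\ge\Delta_n-2bn=\frac34\Delta_n$.

If $(a,a)\notin\hat A$, then $\hat A$ lies in the union of $[0,a)\times[0,1]$ and $[a,1]\times[0,a)$. In that case $X\le Z$, where $Z$ adds the maximal sums of the $\epsilon_i$ over lower sets of the two rectangles.

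Conditioning on the number of points in each rectangle gives $\mathbb EZ\le C\sqrt{an}\log^{3/4}n$. This is at most $\Delta_n/4$ for a small absolute constant $a$. Both $X$ and $Z$ have bounded differences, and hence variance $O(n)$, so $\Pr(X\le Z)\to0$. On the complementary event, $[0,a]^2\subseteq\hat A$, and the excess risk is at least $2ba^2$. □

## 7 Conclusions

We have related the difficulty of ordinal classification with monotonicity constraints to one functional of the input distribution. The effective width bounds the excess risk of a monotone classifier that uses only the dominance relation. For every input distribution on $\mathbb R^m$, it determines exactly which polynomially decaying rates are attainable, including their logarithmic factors. Knowing the input distribution, or using the numerical values of the attributes, does not improve these rates.

Two limitations remain. The classifier is defined through a game of exponential size and its constants are large, so the result is statistical and does not provide a practical algorithm. Also, we have not proved a matching lower bound when the effective width decays more slowly than every power of $n$.

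## Appendix

### Proof of Lemma 2

Write $\Psi=\Psi_t$ and $\nu=t\mu$. Choose $u$ feasible in (4) with $\int u\,d\mu\ge\Psi/2$. Put $\sigma(A)=\int_Au\,d\mu$ and

$$
p(x)=1+\int_{{\downarrow}x}u\,d\nu,\qquad q(x)=1+\int_{{\uparrow}x}u\,d\nu,\qquad w=\frac1{p+q}.
$$

We use the following observation. Suppose that a function $v\ge0$ changes by at most an absolute factor between comparable points at which it is positive. Ordering each pair in $Q(v)$ then gives

$$
tQ(v)\le C\int v(x)^2\Big(\int_{{\downarrow}x}v\,d\nu\Big)d\mu(x). \tag{13}
$$

The same holds with ${\uparrow}x$ in place of ${\downarrow}x$.

*Step 1: comparing $u$ and $w$.* We have

$$
\int\frac{u^2}w\,d\mu\le2\int u^2d\mu+2tQ(u)\le4\Psi,
$$

so $\sigma(u>32w)\le\Psi/8$. On $E=\{u<w/64\}$, we have $u\le1/8$ and $tQ(u1_E)\le\int_E(u^2/w)\,d\mu\le\sigma(E)/64$. By (5), $\sigma(E)\le\Psi/8$. Thus the set $G=\{w/64\le u\le32w\}$ satisfies $\sigma(G)\ge\Psi/4$.

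*Step 2: comparing $p$ and $q$.* Since $p/q$ is monotone, each set $H_s=\{2^s\le p/q<2^{s+1}\}$, $s\in\mathbb Z$, is a band. For $x\preceq x'$ in $H_s$, the ratios $p(x')/p(x)$ and $q(x)/q(x')$ are at least 1, and their product is at most 2. So $p$, $q$, and $w$ change by a factor of at most 2 between comparable points of $H_s$. On $G_s=G\cap H_s$, the function $u$ changes by at most an absolute factor between such points.

On $G_s$ we also have

$$
u\le u\min(p,q)\le32w\min(p,q)\le C2^{-|s|}.
$$

Apply (13) to $u1_{G_s}$, using ${\downarrow}x$ if $s<0$ and ${\uparrow}x$ otherwise. This gives $tQ(u1_{G_s})\le C2^{-|s|}\sigma(G_s)$. By (5), $\sigma(G_s)\le C2^{-|s|/2}\Psi$.

These masses sum to at least $\Psi/4$. Hence there is an $s$ with $|s|\le C$ and $\sigma(G_s)\ge c_1\Psi$, for an absolute $c_1>0$. Fix $H=H_s$. Property 1 holds on $H$.

*Step 3: removing points with large neighborhoods.* On $\mathcal X$, define

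$$
r_-(x)=\frac{\nu(H\cap{\downarrow}x)}{q(x)^2},\qquad r_+(x)=\frac{\nu(H\cap{\uparrow}x)}{p(x)^2}.
$$

The functions $r_-$ and $-r_+$ are monotone. For $a\ge1$ and $E=H\cap\{r_-\le a\}$, (13) gives $tQ(w1_E)\le Ca\int_Ew\,d\mu$. By (5), $\int_Ew\,d\mu\le C\sqrt a\,\Psi$. Summing over $a=R,2R,4R,\dots$, we obtain, for $R\ge1$,

$$
\int_H\frac{w}{\max(R,r_-)}\,d\mu\le\frac{C\Psi}{\sqrt R}. \tag{14}
$$

If $x\in H$ and $r_-(x)>R$, then $\max(R,r_-(x'))\le r_-(x)$ for all $x'\preceq x$. By property 1,

$$
1=\frac{\nu(H\cap{\downarrow}x)}{q(x)^2\,r_-(x)}\le C\int_{H\cap{\downarrow}x}\frac{w(x')^2}{\max(R,r_-(x'))}\,d\nu(x').
$$

Integrate this inequality with respect to $\sigma$ and exchange the integrals. Since $\int_{{\uparrow}x'}u\,d\nu\le1/w(x')$, (14) yields

$$
\sigma(H\cap\{r_->R\})\le C\Psi/\sqrt R .
$$

Reversing the order gives the same bound for $r_+$. Choose an absolute $R$ for which both bounds are at most $c_1\Psi/4$, and let

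$$
T=H\cap\{r_-\le R\}\cap\{r_+\le R\}.
$$

This set is a band. On it, $w(x)^2\nu(T\cap\Gamma(x))\le r_-(x)+r_+(x)\le2R$, which is property 2. Finally, $\int_Tw\,d\mu\ge\sigma(T\cap G)/32\ge c_1\Psi/64$, which is property 3. □

### Proof of Lemma 4

Let $\phi=\mathbb E\Phi/N$ and $\bar t=\lfloor N/2\rfloor$. We draw a random antichain of the sample, reveal it gradually, and bound a potential from both sides.

*Step 1: a random antichain.* Given the objects, choose $S$ uniformly among the maximizers in (7), and write $d_i=d_S(i)$. Choose an antichain $F\subseteq S$ with probability proportional to $\prod_{i\in F}(2d_i-1)^{-1}$ (a hard-core distribution). Let $e_i=1_{i\in F}$. The pairs $(x_i,e_i)$ are exchangeable.

Let $\alpha_i$ be the conditional probability of $e_i=1$, given the objects, $S$, and all other $e_j$. It equals $1/(2d_i)$ if $i\in S$ and no other element of $F$ is comparable with $i$. Otherwise it is zero. In particular, given the objects and $S$, each $j\in S$ belongs to $F$ with probability at most $1/(2d_j)$. A union bound gives

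$$
\sum_i\mathbb E\big[\sqrt{\alpha_i}\,\big|\,x_1,\dots,x_N,S\big]\ge\sum_{i\in S}\frac1{\sqrt{2d_i}}\Big(1-\sum_{j\in S:\,x_j\sim x_i}\frac1{2d_j}\Big)\ge\frac{\Phi}{2\sqrt2}.
$$

The last step uses $d_i^{-1/2}d_j^{-1}\le\frac13d_i^{-3/2}+\frac23d_j^{-3/2}$. By exchangeability,

$$
\mathbb E\sqrt{\alpha_N}\ge\phi/3. \tag{15}
$$

For $t\le\bar t$, let $\mathcal F_t$ be generated by $(x_i,e_i)$, $i\le t$. Let $g_t$ be the density, with respect to $\mu$, of the measure

$$
A\mapsto\Pr(x_N\in A,\ e_N=1\mid\mathcal F_t).
$$

A jointly measurable version exists by Bayes' formula, because $x_N$ is independent of $x_1,\dots,x_t$ and the $e_i$ take finitely many values. Put $u_t=\min(1,\sqrt{g_t})$ and $U_t=\int u_t\,d\mu$.

*Step 2: upper bound on the potential.* For $\mu$-almost every $x$, the sequence $g_t(x)$ is a martingale. Since $F$ is an antichain, $g_{t+1}(x)$ vanishes on the event $\{e_{t+1}=1,\ x_{t+1}\sim x\}$. By exchangeability, the probability of this event given $\mathcal F_t$ is

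$$
z=\int_{\Gamma(x)}g_t\,d\mu\ge\int_{\Gamma(x)}u_t^2\,d\mu .
$$

The Cauchy–Schwarz inequality gives

$$
\mathbb E[u_{t+1}(x)|\mathcal F_t]\le\min\Big(1-z,\sqrt{(1-z)g_t(x)}\Big)\le(1-z/2)\,u_t(x).
$$

Hence $\mathbb E[U_{t+1}|\mathcal F_t]\le U_t-Q(u_t)/2$.

If $U_t>\Psi_N$, then $\lambda^2=NQ(u_t)/U_t$ exceeds 1 by (4), and (5) gives $U_t\le\lambda\Psi_N$. In all cases, therefore,

$$
NQ(u_t)\ge\big((U_t-\Psi_N)^+\big)^3/\Psi_N^2 .
$$

By Jensen's inequality, (8) applies to $b_t=\mathbb EU_t-\Psi_N$ with $\kappa=1/(2N\Psi_N^2)$. We obtain

$$
\mathbb EU_{\bar t}\le3\Psi_N. \tag{16}
$$

*Step 3: lower bound on the potential.* Let $f$ be the conditional density of $x_N$ given $\mathcal F_{\bar t}$, with respect to $\mu$. Let $r=g_{\bar t}/f$, with $0/0=0$. Then $r(x_N)=\Pr(e_N=1|\mathcal F_{\bar t},x_N)$. By (15) and Jensen's inequality, $\mathbb E\sqrt{r(x_N)}\ge\phi/3$.

The density $f$ need not equal 1, since the revealed $e_i$ depend on the unrevealed objects. We control it using mutual information $\mathrm I$ and entropy $\mathrm H$. The unrevealed objects are independent of one another and of $x_1,\dots,x_{\bar t}$. By the chain rule and exchangeability,

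$$
\begin{aligned}
(N-\bar t\,)\,\mathrm I(x_N;\mathcal F_{\bar t})&\le\mathrm I(x_{\bar t+1},\dots,x_N;\mathcal F_{\bar t})\\
&\le\mathrm H(e_1,\dots,e_{\bar t}\mid x_1,\dots,x_{\bar t})\le9\,\mathbb E\Phi .
\end{aligned}
$$

The last inequality is Lemma 3, because $e_1,\dots,e_{\bar t}$ describe an antichain among the first $\bar t$ objects. Consequently,

$$
\mathbb E\int(f\log f-f+1)\,d\mu\le18\phi .
$$

The integrand is nonnegative, and it is at least $108f$ where $f>\Lambda:=e^{109}$. Thus $\Pr(f(x_N)>\Lambda)\le\phi/6$.

Where $f\le\Lambda$, we have $u_{\bar t}=\min(1,\sqrt{fr})\ge f\sqrt r/\Lambda$. Therefore

$$
\mathbb EU_{\bar t}\ge\frac1\Lambda\Big(\mathbb E\sqrt{r(x_N)}-\Pr(f(x_N)>\Lambda)\Big)\ge\frac{\phi}{6\Lambda}.
$$

Together with (16) and (6), this gives $\phi\le CW_N$. □
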